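# Learning Continuous Graphical Models with Arbitrarily Many Hidden Discrete Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden variables create dependence between observed variables that do not interact. Efficient methods for graphical model selection have so far removed this effect only under global restrictions, such as few hidden variables or a tree-like graph. We show that a local restriction suffices when the observed variables are continuous with polynomial potentials and the hidden variables are discrete. If each of the $d$ observed variables has a bounded number of hidden neighbors with bounded alphabets, then the graph and the local potentials can be learned in polynomial time from $\mathrm{poly}(r)\log d$ samples, where $r$ bounds the observed neighborhoods. The exponent of the running time does not depend on $r$. The total number of hidden variables, their degrees and their joint law are unrestricted, so the data may come from a mixture with exponentially many components. No separation, incoherence or correlation decay is assumed. For nondegenerate Boltzmann machines with continuous visible units, the method also recovers the hidden units and their weights.

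## 1 Introduction

Deciding which variables interact directly is much harder when part of the system is unobserved, because a hidden common neighbor can imitate an edge. In this work we give an efficient solution to this problem for continuous observed variables and discrete hidden variables.

Let $X\in\mathbb R^d$ be observed and let $H$ collect the hidden variables. We assume that

$$p(x\mid H=h)=\exp(-q_h(x)),\qquad x\in\mathbb R^d,\tag{1}$$

where $q_h$ is a polynomial of degree at most $\ell$. Its constant term contains a normalizing constant that is intractable in general. For $\ell=2$, these are the mixed graphical models of Lauritzen and Wermuth (1989) with all discrete variables hidden. The graph of interest joins $i$ and $k$ if $\partial_i\partial_kq_h\ne0$ for some $h$. It is the conditional independence graph of $X$ given $H$.

Fully observed sparse models can be selected efficiently from $O(\log d)$ samples (Lin et al., 2016; Klivans and Meka, 2017). With hidden variables, the known guarantees restrict the model globally. Chandrasekaran et al. (2012) treat jointly Gaussian models in which the hidden effect is incoherent and of low rank. Anandkumar and Valluvan (2013) need a locally tree-like graph and correlation decay. Kivva et al. (2021) allow many discrete hidden variables, but exclude edges between observed variables and assume an oracle that decomposes mixtures. Algorithms for binary restricted Boltzmann machines learn the marginal law of the visible units, without separating direct from hidden effects (Bresler et al., 2019; Bresler and Buhai, 2020; Goel et al., 2020).

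One may also view (1) as a mixture. Algorithms for general Gaussian mixtures (Belkin and Sinha, 2010; Moitra and Valiant, 2010) are polynomial only for a fixed number of components, and so only for a fixed number of hidden variables. For unnormalized models, Sood and Shah (2026) recently treated two components with a shared interaction matrix, under a restriction on the sequence of labels that excludes independent labels.

The main result of this paper is that none of these global restrictions is needed. It is enough that the hidden variables act on each single observed variable in a bounded number of ways. Under this condition, and bounds on coefficients and moments, we obtain polynomial time and a sample size logarithmic in $d$. To our knowledge, no such guarantee was known even for $\ell=2$.

The method is a higher-order form of score matching (Hyvärinen, 2005). Along each coordinate, the observed density satisfies a linear differential equation of bounded order with polynomial coefficients. We find such an equation by linear programming and read the local potentials off its solutions.

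Section 2 describes the model and the differential equations. Section 3 presents the estimator, its guarantees and a lower bound. Section 4 applies the results to graph recovery and to Boltzmann machines. All proofs are in the appendix.

**Notation:** For a polynomial $g$, the sum of the absolute values of its coefficients is $\|g\|$. This norm is submultiplicative. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Positive constants $C,c$ depend only on $\ell$ and on the number $m$ introduced below, and "bounded" means at most such a constant.

With $K\ge2$ defined in Section 2.1, we write $a\lesssim b$ for $a\le K^Cb$. For $b\le1$, we write $a\ll b$ if $a\le(b/K)^C$ for a sufficiently large $C$. When we *choose* $a\ll b$, we take equality. A chain of such choices of bounded length therefore loses only a polynomial.

## 2 Preliminaries

### 2.1 Models with hidden discrete variables

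Let $H$ take values in a finite set of any size, each with positive probability. The *local score* at vertex $i$ is the random polynomial

$$\tau_i:=\partial_iq_H .$$

It determines the law of $X_i$ given all other variables, observed and hidden. We assume the following for every $i$, with $B\ge2$ and a sufficiently large constant $p$.

- **(A1)** The local score $\tau_i$ takes at most $m$ values.
- **(A2)** These values have norm at most $B$ and involve only variables from an unknown set $N_i\ni i$ with $|N_i|\le r$.
- **(A3)** $\mathrm E|X_i|^p\le B^p$.

Set $K:=rB$. The numbers $m$ and $\ell$ are fixed, whereas $r$ and $B$ may grow. In particular, $r=d$ is allowed.

**Example 2.1 (Boltzmann machines).** Let

$$p(x,h)\propto\exp\big(-q(x)+x^\top Wh+\psi(h)\big),\qquad h\in\{\pm1\}^{d'},\tag{2}$$

with a polynomial $q$ and an arbitrary function $\psi$. Then $\tau_i=\partial_iq-(WH)_i$. If each row of $W$ has at most $s$ nonzero entries, (A1) holds with $m=2^s$, although the law of $X$ is a mixture with $2^{d'}$ components. The columns of $W$ may be dense.

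**Example 2.2 (Hidden switches).** Hidden variables may also change interactions. In a Gaussian field with a line process in the sense of Geman and Geman (1984), each edge of a grid contributes $h_{ik}c_{ik}(x_i-x_k)^2$ to $q_h$, with hidden and dependent $h_{ik}\in\{0,1\}$. Here $m=16$. Any mixture of $m$ graphical models of the form (1) satisfies (A1) as well.

### 2.2 Score equations of higher order

Fix $i$, and abbreviate $\partial=\partial_i$ and $\tau=\tau_i$. An *operator* is an expression $A=\sum_sa_s(x)\partial^s$ of bounded order, with polynomial coefficients of bounded degree. Its norm, its adjoint and its *symbol* at a polynomial $\sigma$ are

$$\|A\|=\sum_s\|a_s\|,\qquad A^*u=\sum_s(-\partial)^s(a_su),\qquad A[\sigma]=\sum_sa_s\,(\partial-\sigma)^s1 .$$

If $\partial\Sigma=\sigma$, then $Ae^{-\Sigma}=A[\sigma]e^{-\Sigma}$.

**Lemma 2.3.** *Let $u$ be smooth, and suppose that its derivatives up to the order of $A$ grow at most like a polynomial of bounded degree. Then*

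$$\mathrm E[A^*u(X)\mid H]=\mathrm E\big[u(X)\,A[\tau](X)\mid H\big].\tag{3}$$

When nothing is hidden, $A=\partial+\tau$ has symbol zero at $\tau$, and (3) gives the estimating equations of score matching. For distinct $\sigma_1,\dots,\sigma_k$ with antiderivatives $\Sigma_j$, the same role is played by the *Wronskian operator*

$$f\mapsto e^{\Sigma_1+\dots+\Sigma_k}\,\mathrm{Wr}\big(e^{-\Sigma_1},\dots,e^{-\Sigma_k},f\big).\tag{4}$$

It has order $k$, its coefficients have degree at most $\ell k^2$, and its symbol vanishes at every $\sigma_j$. It is nonzero by Lemma A.2, and we always scale it to norm one. The normalizing constants and the law of $H$ do not enter (4). This is why the number of hidden states plays no role.

Recovering a differential equation from moments is an idea of Batenkov (2009); see Bréhard et al. (2019) for several variables. Liu and Moitra (2021) use differential operators to isolate the components of a Gaussian mixture. Our analysis combines these ideas with bounds that do not depend on $d$.

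## 3 Score matching with hidden variables

### 3.1 An estimator based on annihilating operators

Let $\mathcal L$ be the set of operators in all $d$ variables that have order at most $m$, coefficients of degree at most $2\ell m^2$, and norm at most one. For a constant $T$ fixed in Appendix B, the *residual* of $L\in\mathcal L$ is

$$\mathrm{res}(L):=\max_{|\alpha|\le T}\big|\mathrm E[(L^*x^\alpha)(X)]\big| .$$

It is convex in $L$ and depends only on moments of $X$ of bounded order. For a set $U\ni i$, let $L_U$ and $\tau_U$ arise from $L$ and $\tau$ by freezing the variables outside $U$ at their values in $X$.

**Proposition 3.1.** *Let $L\in\mathcal L$, $U\ni i$ and $0<\zeta<1$. If $\mathrm{res}(L)\ll\zeta/|U|$, then $\mathrm P(\|L_U[\tau_U]\|>\zeta)\le\zeta$.*

A small residual thus forces the local score to solve the polynomial equation $L[\sigma]=0$ approximately. Two obstacles remain. First, an operator in $d$ variables can have norm one and still be almost zero on the data, in which case the equation says nothing. Second, solving the equation in all $d$ variables would magnify errors by a power of $d$. Steps 1 and 2 below remove these obstacles.

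Given an accuracy $0<\varepsilon<1$, choose

$$\varepsilon=\Delta_0,\qquad \Delta_a\gg\kappa_a\gg\omega_a\gg\lambda_a\gg\Delta_{a+1}\quad(0\le a<m^2),\qquad\Delta_{m^2}\gg\theta\gg\gamma\gg\xi\gg\eta.\tag{5}$$

Split the sample into three equal parts. For a polynomial $g$, let $\bar g$ be obtained by clipping each monomial $x^\alpha$ to $[-\eta^{-2},\eta^{-2}]$. Let $\hat{\mathrm E}$ denote the average over the first part. Define $\widehat{\mathrm{res}}$ like $\mathrm{res}$, with $\hat{\mathrm E}\bar g$ in place of $\mathrm Eg(X)$. For each vertex $i$, proceed as follows.

1. **Linear program.** For $s=0,\dots,m$, maximize $\hat{\mathrm E}\min(\bar a_s,\gamma)$ over $L=\sum_ta_t\partial^t\in\mathcal L$, subject to $\widehat{\mathrm{res}}(L)\le\eta$. Keep the best pair $(L,s)$.
2. **Screening.** Let $\mathrm{Inf}_k(L)$ be the norm of the part of $L$ whose monomials contain $x_k$. Set $V:=\{i\}\cup\{k:\mathrm{Inf}_k(L)\ge\xi\}$. Note that $|V|\le C/\xi$.
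3. **Candidates.** For each observation in the second part, form $L_V$. If it is nonzero, solve $L_V[\sigma]\approx0$ by applying Lemma A.4 to $L_V/\|L_V\|$ with $\Lambda=\xi^{-2}$. In each solution, keep the $(r+1)^\ell$ coefficients of largest absolute value. Collect the results of norm at most $2B$ in a pool.
4. **Selection.** Search the pool for a list $\sigma_1,\dots,\sigma_k$, $1\le k\le m$, and an index $a<m^2$ with two properties. The pairwise distances in the list are at least $\Delta_a/2$, and its Wronskian operator has $\widehat{\mathrm{res}}\le\lambda_a$.
5. **Weights.** Assign a probability to each $\sigma_j$ by a clipped average of the function $\Pi_j1$ from (10) over the third part. Call the resulting distribution $\hat\nu_i$.

We count arithmetic operations. The data of the linear programs may be rounded to $O(\log(1/\eta))$ bits.

### 3.2 Guarantees

Let $W_1$ be the Wasserstein distance between distributions of polynomials, taken with respect to $\|\cdot\|$.

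**Theorem 3.2.** *For all $m$ and $\ell$ there are constants $p$ and $C$ such that the following holds under (A1)–(A3). Let $0<\varepsilon,\delta<1/2$. Suppose that*

$$n\ge(rB/\varepsilon)^C\log(d/\delta)$$

*independent observations are drawn from the law of $X$, or from any law within total variation distance $(\varepsilon/(rB))^C$ of it. Then the estimator runs in time $(dn)^C$, and with probability at least $1-\delta$,*

$$W_1\big(\hat\nu_i,\mathrm{law}(\tau_i)\big)\le\varepsilon\qquad\text{for all }i=1,\dots,d .$$

To see what the theorem covers, consider Example 2.2 with bounded coefficients and moments. There are about $2d$ hidden variables, which may be strongly dependent. Still, $O(\log d)$ observations determine all local potentials and their probabilities to any fixed accuracy. Distinct values of $\tau_i$ may be arbitrarily close or arbitrarily rare. The tolerated contamination does not depend on $d$.

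Theorem 3.2 describes one vertex at a time. The next result links the hidden states at different vertices with each other and with the data. Call $\varphi(x,\sigma_1,\dots,\sigma_k)$ *admissible* if it is 1-Lipschitz in each $\sigma_t$, and if $\varphi$ and its partial derivatives in $x$ up to order $km$ are bounded by one and can be evaluated.

**Theorem 3.3.** *Fix $k$, and let $p$ and $C$ also depend on $k$. Under (A1)–(A3), any $M$ given expectations $\mathrm E\,\varphi(X,\tau_{i_1},\dots,\tau_{i_k})$ with smooth admissible $\varphi$ can be estimated to within $\varepsilon$, simultaneously with probability $1-\delta$. This requires $n=(rB/\varepsilon)^C\log(dM/\delta)$ observations of $X$ and time $M(dn)^C$.*

For statistics of bounded order, the local scores may therefore be treated as if they had been observed.

### 3.3 Dependence on the number of local states $m$

The exponent in Theorem 3.2 grows with $m$. No estimator can avoid this.

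**Proposition 3.4.** *Let $m\ge1$ and $0<\beta\le1/6$. There are two models with $d=\ell=2$ that satisfy (A1)–(A3) with $B=B(m,p)$ and have the following properties. In the first, $\partial_1\partial_2q_H=0$. In the second, $\partial_1\partial_2q_H=-\beta$. The total variation distance between the two laws of $X$ is at most $(3\beta)^m$.*

Detecting an edge of strength $\beta$ thus requires $\Omega((3\beta)^{-m})$ observations. The types of the variables matter too. A Gaussian hidden variable can imitate an edge between Gaussian variables exactly. A binary hidden variable can do the same for binary observed variables.

## 4 Application to graph recovery and Boltzmann machines

Define the strength of an edge as $\beta_{ik}:=\mathrm E\|\partial_i\partial_kq_H\|$.

**Corollary 4.1.** *Assume (A1)–(A3), and suppose that every edge has strength at least $\beta\in(0,1)$. Join $i<k$ if $\int\|\partial_k\sigma\|\,d\hat\nu_i(\sigma)>\beta/2$. With $n=(rB/\beta)^C\log(d/\delta)$ observations, this recovers the graph exactly with probability $1-\delta$, in time $(dn)^C$.*

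Guarantees for $\ell_1$-regularized score matching assume irrepresentability even when nothing is hidden (Lin et al., 2016). Corollary 4.1 needs no condition of this kind.

In the Boltzmann machine (2), the hidden layer itself can be recovered. Suppose that (A2) and (A3) hold, that $W$ has no zero column, and that each row has at most $s$ nonzero entries. We add two nondegeneracy conditions.

- **(B1)** In each row of $W$, different subsets of the nonzero entries have sums that differ by at least $\beta$.
- **(B2)** Every configuration of at most $2s$ hidden units has probability at least $\beta$.

**Corollary 4.2.** *Fix $s$ and $\ell$, and assume (B1) and (B2).*

*(a) From $n=(rB/(\beta\varepsilon))^C\log(d/\delta)$ observations, in time $(dn)^C$ and with probability $1-\delta$, one can find the number $d'$ of hidden units and estimate every entry of $W$ and every nonconstant coefficient of $q$ to within $\varepsilon$. The hidden units are determined up to permutation and sign.*

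*(b) Suppose further that $\psi(h)=\frac12h^\top Gh+b^\top h$, where $G$ is symmetric with zero diagonal and the entries of $G$ and $b$ are at most $B$ in absolute value. Suppose that each hidden unit has at most $s$ neighbors in total, and let $C$ also depend on $B$ and $\beta$. Then the same conclusion holds for $G$ and $b$.*

Part (a) allows an arbitrary function $\psi$ and hidden units of arbitrary degree. Neither part restricts the signs of the weights or requires weak interactions.

## 5 Conclusion and future work

We have shown that discrete hidden variables do not obstruct efficient selection of continuous graphical models, however many there are, provided each observed variable has a bounded number of local states. The sample size is logarithmic in the dimension, and the exponent of the running time is independent of the degree of the graph.

The result concerns polynomial complexity, and the estimator is not practical as stated. Our exponents come from a semialgebraic growth bound and are not explicit, while Proposition 3.4 only forces growth linear in $m$. Closing this gap is one open problem. Another is to recover hidden variables that affect no local score, such as the deeper layers of a Boltzmann machine.

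# Appendix

## A Auxiliary results

All polynomials below have bounded degree. We use the following facts without comment.

- By (A3) and Hölder's inequality, $\mathrm E[g(X)^4]^{1/4}\lesssim\|g\|$, whatever the number of variables of $g$. A random polynomial with at most $m$ values is handled by summing over its values.
- For a polynomial $g$, we have $\|A^*g\|\le C\|A\|\|g\|$ and $\|AA'\|\le C\|A\|\|A'\|$.
- If $\|\sigma\|,\|\sigma'\|\le\Lambda$ with $\Lambda\ge2$, then $\|A[\sigma]\|\le\Lambda^C\|A\|$ and $\|A[\sigma]-A[\sigma']\|\le\Lambda^C\|A\|\|\sigma-\sigma'\|$.
- Freezing variables at values in $[0,1]$ does not increase norms. Freezing variables other than $x_i$ commutes with taking symbols.

We also use a *gap argument* of the kind common in work on mixtures (Moitra and Valiant, 2010). Consider at most $m$ polynomials and thresholds $t_0>\dots>t_{m^2}$. For some $a<m^2$, no pairwise distance lies in $(t_{a+1},t_a]$. Take a maximal subset with pairwise distances above $t_a$, and call its elements *centers*. Each of the polynomials is then within $t_{a+1}$ of a center.

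*Proof of Lemma 2.3.* Fix $h$. On almost every line parallel to the $i$th axis, $e^{-q_h}$ is integrable. The restriction of $q_h$ to such a line therefore tends to $+\infty$ at least linearly at both ends. Integration by parts along the line leaves no boundary terms. Both sides of (3) are integrable by (A3), so Fubini's theorem applies. ∎

The first lemma provides anticoncentration that is free of $d$.

**Lemma A.1.** *Let $U$ be a nonempty set of coordinates, $g$ a polynomial in $x_U$, and $t>0$.*

*(a) If $Y$ is uniform on $[0,1]^U$, then $\mathrm P(|g(Y)|<t\|g\|)\le(2|U|)^Ct^c$. Consequently, $\|gg'\|\ge(2|U|)^{-C}\|g\|\|g'\|$ for polynomials in $x_U$.*

*(b) Even if the coefficients of $g$ are functions of $(H,X_{U^c})$, we have $\mathrm P(|g(X_U)|<t\|g\|)\le(K|U|)^Ct^c$.*

*Proof.* We may assume $t<1$ and $g\ne0$.

(a) The inequality of Carbery and Wright (2001) states that if $Y$ is uniform on a convex body and $\deg g\le e$, then $\mathrm P(|g(Y)|\le t\|g(Y)\|_2)\le C_et^{1/e}$, with $C_e$ independent of the dimension. Expand $g$ in orthonormal products of Legendre polynomials. There are at most $(|U|+1)^e$ of them, each of bounded norm. Hence $\|g\|\le(2|U|)^C\|g(Y)\|_2$, which gives the first claim. For the second, evaluate $gg'$ at a point of the cube where neither factor is small.

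(b) Let $\Lambda\ge1$. With probability at least $1-K|U|/\Lambda$, we have $|X_k|\le\Lambda$ for all $k\in\bigcup_{j\in U}N_j$. Condition on a value of $(H,X_{U^c})$ compatible with this event. Cover $[-\Lambda,\Lambda]^U$ by grid cubes of side $\rho:=1/(|U|B(\Lambda+1)^\ell)$.

By (A2), $|\partial_jq_H|\le B(\Lambda+1)^\ell$ on these cubes for all $j\in U$. The conditional density of $X_U$ therefore varies by a factor of at most $\exp(1)$ on each cube. Mapping a cube affinely onto $[0,1]^U$ changes $\|g\|$ by a factor of at most $((\Lambda+2)/\rho)^C$. Applying (a) on each cube gives

$$\mathrm P(|g(X_U)|<t\|g\|)\le K|U|/\Lambda+(K|U|\Lambda)^Ct^c .$$

Take for $\Lambda$ a sufficiently small power of $1/t$. ∎

Let $U\ni i$ and $\Lambda\ge2|U|$. Call polynomials $\sigma_1,\dots,\sigma_k$ in $x_U$ of degree less than $\ell$ *$\Lambda$-spread* if their norms are at most $\Lambda$ and their pairwise distances are at least $1/\Lambda$. For an integer $R\ge1$, define

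$$D:=\det\mathbf M,\qquad \mathbf M_{(j,e),s}:=(\partial-\sigma_j)^sx_i^e\qquad(1\le j\le k,\ 0\le e<R,\ 0\le s<kR).$$

Up to an exponential factor, $D$ is the Wronskian of the functions $x_i^ee^{-\Sigma_j}$. As in Belkin and Sinha (2010), real algebraic geometry turns a qualitative statement about it into a polynomial bound.

**Lemma A.2.** *Let $k$ and $R$ be bounded, and let $\sigma_1,\dots,\sigma_k$ be $\Lambda$-spread. Then $\|D\|\ge\Lambda^{-C}$. Moreover, there are operators $Q_j$ of order less than $kR$ such that*

$$Q_j\big(ge^{-\Sigma_{j'}}\big)=1\{j=j'\}\,Dg\,e^{-\Sigma_j}\tag{6}$$

*for every polynomial $g$ in $x_1,\dots,x_d$ of degree less than $R$ in $x_i$. If all $\|\sigma_j\|\le2B$, then $\|D\|,\|Q_j\|\lesssim1$.*

*Proof.* First let $U=\{i\}$. The functions $x_i^ee^{-\Sigma_j}$ are linearly independent, by induction on $k$. Indeed, $(\partial+\sigma_1)^R$ annihilates those with $j=1$. On the polynomial factors of the others it acts as $(\partial+\sigma_1-\sigma_j)^R$, which is injective on polynomials. The induction covers polynomial factors of any degree. Linearly independent analytic functions have a nonzero Wronskian, so $D\ne0$.

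The $\Lambda$-spread tuples form a compact semialgebraic set in a space of bounded dimension. The maximum of $1/\|D\|$ over this set is thus a finite, nondecreasing, semialgebraic function of $\Lambda$. A semialgebraic function on a half-line grows at most polynomially (Bochnak et al., 1998, Prop. 2.6.1). This proves the bound for $U=\{i\}$.

For general $U$, Lemma A.1(a) yields a point of $[0,1]^U$ at which all differences $|\sigma_j-\sigma_{j'}|$ are at least $\Lambda^{-C}$. Freeze the variables other than $x_i$ at this point and apply the first case.

Finally, let the coefficient vector of $Q_j$ be $\mathrm{adj}(\mathbf M)v$, where $v_{(j',e)}=1\{j=j'\}x_i^e$. Then (6) holds for $g=x_i^e$. It follows for all $g$ because $Q_j$ commutes with multiplication by functions of the other variables. The upper bounds hold because determinants of bounded size are polynomials of bounded degree in their entries. ∎

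**Lemma A.3.** *Let $k$ be bounded, and let $A$ be an operator of order less than $k$ in the variables $x_U$. If $\sigma_1,\dots,\sigma_k$ are $\Lambda$-spread, then $\max_j\|A[\sigma_j]\|\ge\Lambda^{-C}\|A\|$.*

*Proof.* Take $R=1$. The matrix $\mathbf M$ maps the coefficient vector $(a_s)$ of $A$ to $(A[\sigma_j])_j$. By Cramer's rule, $\|Da_s\|\le\Lambda^C\max_j\|A[\sigma_j]\|$. By Lemmas A.1(a) and A.2, $\|Da_s\|\ge\Lambda^{-C}\|a_s\|$. ∎

An equation of order $m$ thus has at most $m$ essentially different solutions. The next lemma computes them.

**Lemma A.4.** *Let $A$ be an operator of order at most $m$ and norm one in the variables $x_V$, where $i\in V$. Let $\Lambda\ge\max(K,2|V|)$. There is a randomized algorithm with running time $\Lambda^C$ that returns at most $m$ polynomials and has the following property. If $\sigma$ is a polynomial in $x_V$ of degree less than $\ell$ with $\|\sigma\|\le\Lambda$ and $\|A[\sigma]\|\ll1/\Lambda$, then with probability at least $1/2$ some output is within $1/\Lambda$ of $\sigma$.*

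*Proof.* Choose $\rho\ll1/\Lambda$ and $\rho'\ll\rho$, and suppose $\|A[\sigma]\|\le\rho'$. Draw $y$ uniformly from $[0,1]^V$. For each $S\subseteq V$ with $i\in S$ and $|S|\le\ell$, let $A^S$ and $\sigma^S$ arise by freezing the variables outside $S$ at $y$.

The polynomials in $x_S$ of degree less than $\ell$ form a space of bounded dimension. Enumerate a fixed $\rho'$-net of its ball of radius $\Lambda$, and retain the points $f$ with $\|A^S[f]\|\le\sqrt{\rho'}$. Greedily select from them a set $F_S$ with pairwise distances at least $\rho$, stopping when it is maximal or has $m$ elements. The set $F_S$ depends only on $y_{V\setminus S}$.

By Lemma A.1(a) and a union bound over at most $\Lambda^C$ events, the following hold with probability at least $1/2$, for a constant $C$ independent of $\rho$.

- Some coefficient of $A$ has absolute value at least $\Lambda^{-C}$ at $y$. Hence $\|A^S\|\ge\Lambda^{-C}$ for all $S$.
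- For all $S$ and all $f,f'\in F_S$, we have $|f(y)-f'(y)|\ge\Lambda^{-C}\|f-f'\|$.

By the first property and Lemma A.3, no $m+1$ retained points are $\rho$-separated. So $F_S$ is maximal. The net point nearest to $\sigma^S$ is retained, and therefore some $f_S^*\in F_S$ is within $2\rho$ of $\sigma^S$.

For each $f\in F_{\{i\}}$ and each $S$, let $f_S\in F_S$ be the element whose value at $y$ is closest to $f(y)$. Return the polynomial whose Taylor coefficient at $y$ of order $\alpha$, $|\alpha|<\ell$, equals that of $f_S$ for $S=\mathrm{supp}(\alpha)\cup\{i\}$. If some $F_S$ is empty, return nothing.

Consider $f=f^*_{\{i\}}$. Since $\sigma^S(y)=\sigma(y)$ for all $S$, we have $|f_S^*(y)-f(y)|\le4\rho$, and so $|f_S(y)-f_S^*(y)|\le8\rho$. The second property gives $\|f_S-\sigma^S\|\le\Lambda^C\rho$. Summing over the at most $\Lambda^C$ Taylor coefficients shows that the output is within $\Lambda^C\rho\le1/\Lambda$ of $\sigma$. ∎

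## B Proof of Proposition 3.1

We first show, for $0<t<1$, that

$$\mathrm{res}(L)\ll t\quad\Longrightarrow\quad\mathrm P\big(|L[\tau](X)|>t\big)\le t.\tag{7}$$

Choose $t=t_0\gg t_1\gg\dots\gg t_{m^2}$ and suppose $\mathrm{res}(L)\le t_{m^2}$. Apply the gap argument to the values of $\tau$. It yields an index $a$, centers $\sigma_1,\dots,\sigma_k$, and a label $J=J(H)$ with $\|\tau-\sigma_J\|\le t_{a+1}$. The centers are $(2K/t_a)$-spread with $U=N_i$.

The polynomials $g_j:=L[\sigma_j]$ have degree less than $R:=2\ell m^2+\ell m$. Take $D$ and $Q_j$ from Lemma A.2 for this $R$. By (6),

$$(Q_jL)[\sigma_{j'}]=1\{j=j'\}\,Dg_j .$$

The polynomial $u_j:=Q_j^*(Dg_j)$ satisfies $\|u_j\|\lesssim1$. Its degree is bounded in terms of $m$ and $\ell$, and we let $T$ be such a bound. Lemma 2.3, applied to $Q_jL$, gives

$$\big|\mathrm E\big[Dg_j\cdot(Q_jL)[\tau]\big]\big|=\big|\mathrm E[L^*u_j]\big|\le\|u_j\|\,\mathrm{res}(L)\lesssim t_{a+1},$$

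where all polynomials are evaluated at $X$. Replacing $\tau$ by $\sigma_J$ changes the left side by $\lesssim t_{a+1}$. Summing over $j$, we obtain

$$\mathrm E[D^2g_J^2]\lesssim t_{a+1}.$$

By Lemmas A.2 and A.1(b), $|D(X)|\ge(t_a/K)^C$ with probability at least $1-t/3$. Since $t_{a+1}\ll t_a\le t$, Markov's inequality gives $\mathrm P(|g_J(X)|>t/2)\le2t/3$. Finally, $\mathrm E|L[\tau](X)-g_J(X)|\lesssim t_{a+1}$, so this difference exceeds $t/2$ with probability at most $t/3$. This proves (7).

Now let $g:=L_U[\tau_U]$. Its coefficients are functions of $(H,X_{U^c})$, and $g(X_U)=L[\tau](X)$. If $\|g\|>\zeta$, then either $|g(X_U)|>t$ or $|g(X_U)|<(t/\zeta)\|g\|$. Choose $t\ll\zeta/|U|$. By (7) and Lemma A.1(b), these two events have total probability at most $\zeta$. ∎

## C Proof of Theorem 3.2

We show that the estimator fails at a given vertex $i$ with probability at most $\delta/d$. Call a value of $\tau$ *frequent* if its probability is at least $20\theta$. At least one value is frequent.

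**Sampling errors.** Clipping a monomial of bounded degree changes it by $\lesssim\eta^2$ in $L^1$. For a large constant in the theorem, contamination changes the mean of a function bounded by $\eta^{-2}$ by at most $\eta^2$. There are at most $(d+1)^C$ relevant monomials. Hence, with probability at least $1-\delta/(3d)$,

$$|\widehat{\mathrm{res}}(L)-\mathrm{res}(L)|\le\eta,\qquad\big|\hat{\mathrm E}\min(\bar a_s,\gamma)-\mathrm E\min(a_s(X),\gamma)\big|\le\eta\tag{8}$$

for all $L\in\mathcal L$ and all $s$.

The first bound follows from Hoeffding's inequality for each clipped monomial. The second concerns a 1-Lipschitz function of a linear form with coefficients in the $\ell_1$-ball and features bounded by $\eta^{-2}$. The Rademacher bound for this class gives a uniform deviation of at most $C\eta^{-2}\sqrt{\log(d/\delta)/n}$ (Shalev-Shwartz and Ben-David, 2014, Ch. 26).

From now on, we condition on a first part of the sample for which (8) holds. Then $L$ and $V$ are fixed.

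**Step 1.** Let $A=\sum_sw_s\partial^s$ be the Wronskian operator of the values of $\tau$. Its coefficients involve only $x_{N_i}$, and some $w_s$ has norm at least $1/(m+1)$. The operator $w_sA$ lies in $\mathcal L$ and has residual zero by (3), so it is feasible. Its $s$th coefficient is $w_s^2\ge0$. By Lemma A.1(b) and $\gamma\ll\theta$, we have $\mathrm P(w_s(X)^2<\gamma)\le\theta$.

By (8), the selected pair $(L,s)$ therefore satisfies $\mathrm E\min(a_s(X),\gamma)\ge\gamma(1-3\theta)$. Markov's inequality for the nonnegative variable $\gamma-\min(a_s(X),\gamma)$ gives

$$\mathrm P\big(a_s(X)<\gamma/2\big)\le6\theta,\qquad\text{while}\qquad\mathrm{res}(L)\le2\eta .$$

Choose $\zeta\ll\xi$. Since $\eta\ll\xi$, we may assume $\eta\ll\zeta$. Let $U$ be $N_i$ or $V$. With probability at least $1-\theta$, all coordinates of $X_U$ are at most $B|U|/\theta$ in absolute value. In that case $|a_s(X)|\le(B|U|/\theta)^C\|L_U\|$. Together with Proposition 3.1, this shows that with probability at least $1-8\theta$,

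$$\|L_U\|\ge\frac\gamma2\Big(\frac\theta{B|U|}\Big)^C\qquad\text{and}\qquad\|L_U[\tau_U]\|\le\zeta.\tag{9}$$

**Step 2.** We claim that $\|\partial_k\sigma\|\le\gamma$ for every frequent value $\sigma$ and every $k\notin V$.

This is trivial unless $k\in N_i$. Take $U=N_i$, so that $\tau_U=\tau$. By (A3), $\mathrm E\,\mathrm{Inf}_k(L_U)\lesssim\mathrm{Inf}_k(L)<\xi$. Thus $\mathrm{Inf}_k(L_U)\lesssim\xi/\theta$ with probability at least $1-\theta$. Since $\sigma$ is frequent, there is an outcome for which this bound, (9) and $\tau=\sigma$ all hold.

For this outcome, delete from $L_U$ all monomials that contain $x_k$, and call the result $L'$. Then

$$\|L'\|\ge\gamma^C,\qquad\|L'[\sigma]\|\lesssim\xi/\theta .$$

The operator $L'$ is invariant under shifts of $x_k$. Let $\sigma^{(t)}$ be $\sigma$ with $x_k$ replaced by $x_k+t$. Then $\|L'[\sigma^{(t)}]\|\lesssim\xi/\theta$ for $t=0,\dots,m$.

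These $m+1$ polynomials have norms $\lesssim1$ and pairwise distances at least $c\|\partial_k\sigma\|$. Indeed, on univariate polynomials of bounded degree and for fixed $t\ne t'$, the seminorms $\|f(\cdot+t)-f(\cdot+t')\|$ and $\|f'\|$ have the same kernel and are therefore equivalent. The norm $\|\cdot\|$ is additive over the monomials in the other variables.

If $\|\partial_k\sigma\|>\gamma$, Lemma A.3 would give $\xi\ge\gamma^C$. This contradicts $\xi\ll\gamma$.

**Step 3.** Let $\sigma$ be frequent. With probability at least $11\theta$, we have $\tau=\sigma$, (9) holds for $U=V$, and $\max_{k\in N_i}|X_k|\le K/\theta$. On this event, Step 2 gives

$$\|\sigma_V-\sigma\|\le2r\gamma(K/\theta)^\ell\le\theta .$$

Moreover, $\|L_V[\sigma_V]\|/\|L_V\|\le\zeta\xi^{-C}\ll\xi^2$. By Lemma A.4, with probability at least $1/2$ some output $f$ satisfies $\|f-\sigma\|\le2\theta$.

The polynomial $\sigma$ has at most $(r+1)^\ell$ nonzero coefficients. Keeping the $(r+1)^\ell$ largest coefficients of $f$ therefore changes $f$ by at most $\|f-\sigma\|$. The result is within $4\theta$ of $\sigma$.

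Even under contamination, each observation of the second part produces such a candidate with probability at least $5\theta$. With probability at least $1-\delta/(3d)$, the pool thus contains a $4\theta$-approximation of every frequent value. Each member of the pool involves at most $K^C$ variables.

**Step 4.** We first show that the search succeeds. Apply the gap argument to the frequent values, with thresholds $\Delta_0,\dots,\Delta_{m^2}$. Replace each center by its approximation in the pool. The pairwise distances remain at least $\Delta_a/2$.

The Wronskian operator $A$ of this list satisfies $\|A[\sigma]\|\lesssim\Delta_{a+1}$ for every frequent $\sigma$. The other values have total probability at most $20m\theta$. By (3) and the Cauchy–Schwarz inequality, $\mathrm{res}(A)\lesssim\Delta_{a+1}+\sqrt\theta$. Hence $\widehat{\mathrm{res}}(A)\le\lambda_a$ by (8).

Now consider any list and index that pass the test, and drop the subscript $a$. The Wronskian operator $A$ of the list has order $k$ and $\mathrm{res}(A)\le2\lambda$. Let $U$ consist of $N_i$ and the variables of the list, so that $|U|\le K^C$. Choose $\omega'\ll\omega$; we may assume $\lambda\ll\omega'$. By Proposition 3.1, $\|A[\tau]\|\le\omega'$ with probability at least $1-\omega'$.

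If $\tau$ is farther than $\omega$ from all $\sigma_j$, then Lemma A.3, applied to $\sigma_1,\dots,\sigma_k,\tau$, gives $\|A[\tau]\|\ge\omega^C>\omega'$. Let $J=J(H)$ index the member of the list nearest to $\tau$. We conclude that

$$\mathrm P(\|\tau-\sigma_J\|>\omega)\le\omega,\qquad\text{and so}\qquad\mathrm E\|\tau-\sigma_J\|\le\varepsilon .$$

**Step 5.** Take $D$ and $Q_j$ from Lemma A.2 for the selected list, with $R=1$. Define

$$\Pi_ju:=Q_j^*\Big(\frac{uD}{D^2+\kappa^2}\Big),\qquad\chi_j:=\frac{D\,Q_j[\tau]}{D^2+\kappa^2}(X).\tag{10}$$

By (6), $Q_j[\sigma_J]=1\{J=j\}D$. Therefore

$$|\chi_j-1\{J=j\}|\le\frac{\kappa^2}{D(X)^2+\kappa^2}+\frac{|Q_j[\tau](X)-Q_j[\sigma_J](X)|}{2\kappa}.$$

The second moment of the first term is at most $\kappa^2+\mathrm P(D(X)^2<\kappa)$. This is at most $\varepsilon^2/4$ by Lemma A.1(b), since $\|D\|\ge(\Delta/K)^C$ and $\kappa\ll\Delta\le\varepsilon$. By Step 4 and the Cauchy–Schwarz inequality, the second term has $L^2$ norm $\lesssim\omega^{1/4}/\kappa$. This is at most $\varepsilon/2$, since $\omega\ll\kappa$. With Lemma 2.3, we obtain

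$$\mathrm E[\Pi_ju(X)\mid H]=\mathrm E[u(X)\chi_j\mid H],\qquad\|\chi_j-1\{J=j\}\|_2\le\varepsilon.\tag{11}$$

In particular, $|\mathrm E\,\Pi_j1(X)-\mathrm P(J=j)|\le\varepsilon$.

Every derivative of bounded order of $1/(D^2+\kappa^2)$ is a bounded sum of terms $g/(D^2+\kappa^2)^e$, with $\|g\|\lesssim1$ and $e$ bounded. Hence $\|\Pi_j1(X)\|_2\le\kappa^{-C}$. Clip $\Pi_j1$ at $\pm\eta^{-2}$ and average it over the third part. By Hoeffding's inequality, with probability at least $1-\delta/(3d)$ these averages are within $2\varepsilon$ of $\mathrm P(J=j)$ for all $j$. Their Euclidean projection onto the probability simplex defines $\hat\nu_i$.

It follows that $W_1(\hat\nu_i,\mathrm{law}(\tau))\lesssim\varepsilon$. Running the estimator with $\varepsilon/K^C$ in place of $\varepsilon$ gives the stated accuracy. The chain (5) has bounded length, so $\eta\ge(\varepsilon/K)^C$ and the stated sample size suffices. The linear programs have size $(dn)^C$. Step 3 takes time $(dn)^C$, and Step 4 examines at most $Cn^m$ lists. ∎

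## D Proof of Theorem 3.3

Choose $\varepsilon\gg\varepsilon_1\gg\dots\gg\varepsilon_k$, and run Steps 1–4 at every vertex for each accuracy $\varepsilon_t$. Write $\sigma_j^t$, $J_t$ and $\Pi_j^t$ for the list, label and operators at vertex $i_t$ and accuracy $\varepsilon_t$. For $\mathbf j=(j_1,\dots,j_k)$, set

$$u_0^{\mathbf j}:=\varphi(\cdot,\sigma^1_{j_1},\dots,\sigma^k_{j_k}),\qquad u_t^{\mathbf j}:=\Pi^t_{j_t}u^{\mathbf j}_{t-1}.$$

Each $\Pi^t_j$ has order less than $m$. The derivative bound in Step 5 thus gives $\|u_t^{\mathbf j}(X)\|_2\le(K/\varepsilon_t)^C$ for $t\ge1$, while $|u_0^{\mathbf j}|\le1$.

Let $I_t$ be the indicator of the event that $J_s=j_s$ for all $s>t$. It is a function of $H$. By (11),

$$\big|\mathrm E[I_t\,u_t^{\mathbf j}(X)]-\mathrm E[I_{t-1}\,u_{t-1}^{\mathbf j}(X)]\big|\le\varepsilon_t\|u_{t-1}^{\mathbf j}(X)\|_2\le\varepsilon_1 .$$

Sum over $t$ and $\mathbf j$. The mean of $u:=\sum_{\mathbf j}u_k^{\mathbf j}$ is then within $km^k\varepsilon_1$ of $\mathrm E\varphi(X,\sigma^1_{J_1},\dots,\sigma^k_{J_k})$. By Step 4 and the Lipschitz property, the latter is within $k\varepsilon_1$ of the target.

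The function $u$ is known, and $\|u(X)\|_2\le(K/\varepsilon)^C$. Clipped averages over $(K/\varepsilon)^C\log(M/\delta)$ fresh observations therefore estimate the means of all $M$ such functions to within $\varepsilon/2$. ∎

## E Proof of Proposition 3.4

We match moments by Gaussian quadrature, as in Wu and Yang (2020). Let $a^2=\beta/(1-2\beta)$ and $X=Y+aZ(1,1)$, where $Y\sim N(0,I_2)$ is independent of $Z$.

In the first model, $H=Z$ follows the $m$-point Gauss–Hermite rule. Its local scores are $x_i-aZ$, so there is no edge. In the second model, $Z\sim N(0,1)$ and $H$ is constant. Then $X$ is Gaussian with precision matrix $I-\beta\mathbf 1\mathbf 1^\top$.

Let $\mu_k'$ and $\mu_k$ be the moments of $Z$ in the two models. They agree for $k<2m$ and vanish for odd $k$. For even $k$, the error formula for Gaussian quadrature gives $0\le\mu'_k\le\mu_k\le\sqrt{k!}$.

The two laws of $X$ differ only along $(1,1)/\sqrt2$. Expand their densities in this direction, relative to $N(0,1)$, in Hermite polynomials. Since $2a^2\le3\beta\le1/2$, the Cauchy–Schwarz inequality gives

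$$4\,\mathrm{TV}^2\le\sum_{k\ge2m}(2a^2)^k\frac{(\mu_k-\mu_k')^2}{k!}\le2(3\beta)^{2m}.\qquad∎$$

## F Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* The map $\sigma\mapsto\|\partial_k\sigma\|$ is $\ell$-Lipschitz, and $\beta_{ik}=\mathrm E\|\partial_k\tau_i\|$. Apply Theorem 3.2 with $\varepsilon=\beta/(3\ell)$. ∎

*Proof of Corollary 4.2.* (a) By (B1) and (B2), the values $\partial_iq-(Wh)_i$ of $\tau_i$ are $2\beta$-separated, and each has probability at least $\beta$. Choose $\varepsilon'\ll\beta\varepsilon$, and apply Theorem 3.2 with accuracy $\beta\varepsilon'/(4m)$. Discard the atoms of $\hat\nu_i$ with mass below $\beta/(4m)$. Each remaining atom is within $\varepsilon'$ of a value, and each value is within $\varepsilon'$ of a remaining atom. Keeping one atom from each cluster gives all values to within $\varepsilon'$. Their unweighted average estimates $\partial_iq$.

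Subtract the smallest constant term from the constant terms of all values, and divide by two. This gives the subset sums of the nonzero magnitudes $w_1<w_2<\dots$ in row $i$ of $W$. The number $w_{t+1}$ is the smallest of these sums that is not a subset sum of $w_1,\dots,w_t$. The sums are $\beta$-separated by (B1), so this recursion is unaffected by errors of order $\varepsilon'$.

We obtain each nonzero $|W_{il}|$ to within $C\varepsilon'$. We also obtain $\mathrm{sign}(W_{il})H_l$ as a function of the constant term of $\tau_i$. This function extends to a known $[-1,1]$-valued, $(C/\beta)$-Lipschitz function that is exact at the true values.

It remains to match the entries of different rows. Two such functions have expected product $\pm1$ if they belong to the same hidden unit, and the sign is the relative sign of the two weights. Otherwise, by (B2), the expected product is at most $1-4\beta$ in absolute value. Theorem 3.3 with $k=2$ distinguishes these cases for all pairs. This determines $d'$ and $W$.

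(b) Fix a hidden unit $l$, and let $f:=(GH)_l+b_l+(W^\top X)_l$. The conditional mean of $H_l$ given all other variables is $\tanh f$.

Consider all candidates for row $l$ of $G$ and for $b_l$ whose entries lie on an $\varepsilon'$-grid in $[-B,B]$, with at most $s$ nonzero entries in the row and a zero in position $l$. Let $f'$ be the field of a candidate, and let $e$ be the $\ell_1$-distance of the candidate from the truth. Then

$$\mathrm E(H_l-\tanh f')^2-\mathrm E(H_l-\tanh f)^2=\mathrm E(\tanh f-\tanh f')^2\le e^2 .$$

The difference $f-f'$ is an affine function of at most $2s$ hidden units. It has absolute value $e$ on some configuration, which has probability at least $\beta$ by (B2). By (A2), (A3) and Markov's inequality, $|f|$ and $|f'|$ are bounded by a constant depending on $s$, $B$ and $\beta$, except with probability $\beta/2$. The excess risk above is therefore at least $ce^2$.

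Replacing $W$ by its estimate changes each risk by at most $C\varepsilon'$. After rescaling by a constant, the loss is an admissible function of $X$ and at most $s+1$ local scores. Since $d'\le sd$, there are at most $(d/\varepsilon')^C$ pairs of a unit and a candidate. Theorem 3.3, applied to fresh data, estimates all their risks to within $\varepsilon'$. The candidate with the smallest estimated risk has $e^2\le C\varepsilon'\le\varepsilon^2$. ∎
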